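\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}

\title{The Smallest Detectable Group: Minimax Power of Panel\\
Slope Homogeneity Tests Under Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raiola and Salish determine how many units must depart from a common slope
before three standard tests notice. We ask the same question of all tests, in
linear panels with bounded, well-conditioned regressors and independent errors
that have a known variance bound and bounded sixth moments. For shrinking
departures and a growing group of $M=o(N)$ units, under a Lyapunov-type
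condition, the minimax power at level $\alpha$ is $\Phi(M/M_*-z_\alpha)+o(1)$,
whether $T\ge2$ is fixed or growing. The size $M_*$ is determined by the
regressors and the departures, and the optimal statistic is a polynomial whose
first term is a weighted LM score. For fixed departures that are not too large
and $T$ of order $\log N$, we find the smallest detectable group up to a factor
$N^{o(1)}$. It can be polynomially larger than under Gaussian errors. For fixed
$T$, growing departures and one regressor bounded away from zero, we find its
exact order. Each lower bound is matched by a test.
\end{abstract}

\section{Introduction}
When a test of slope homogeneity does not reject, a researcher would like to
know how many units could have a different slope without being noticed.
\citet{RS}, hereafter RS, answer this question for the tests of \citet{PY},
\citet{SC} and \citet{BRS}, hereafter PY, SC and BRS. In their doubly local
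alternatives, $M$ of the $N$ units have slopes at a distance of order
$1/\gamma\to0$ from the rest. With $T$ periods, the three tests begin to have
power when
\begin{equation}\label{eq:RS}
 M\asymp \sqrt N\,\gamma^2/T .
\end{equation}
This describes three statistics. It leaves open how much better another test
could do when, as in RS, only a few moments of the errors are restricted. This
paper gives lower bounds for all tests and constructs tests that attain them.

For Gaussian errors and identical designs the problem is classical.
\citet{Ingster} and \citet{DJ} give the sparse detection boundary, and
\citet{IS} develop exact power asymptotics. \citet{CMS} obtain rates under known
heteroskedasticity, and \citet{CW} treat other known distributions. For binary
responses, \citet{MPL} show that it matters whether the number of replicates is
above or below logarithmic order. For unknown distributions, \citet{DHJ} use
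studentization and the bootstrap. \citet{Stoepker} attain the Gaussian boundary
by permutation when all null observations share one distribution, the
alternatives are exponential tilts, and $T/\log^3N\to\infty$. \citet{Li} derive
rates, up to iterated logarithms, for sparse mean changes under heavy tails.

These results take the error distribution as known, work with panels long enough
for the Gaussian answer to apply, or stop at rates. To our knowledge, neither
the exact minimax power over a moment class nor the sharp boundary at
$T\asymp\log N$ has been found. In both problems Gaussian errors can fail to be
least favorable.

Our first result concerns doubly local alternatives. Under a Lyapunov-type
condition, the best power that can be guaranteed at level $\alpha$ is
$\Phi(M/M_*-z_\alpha)+o(1)$. With one regressor, error variances at most one and
departures $\pm1/\gamma$,
\begin{equation}\label{eq:intro}
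 M_*^2=\sum_{i=1}^N\left\{\frac12\prod_{t=1}^T\Bigl(1+\frac{x_{it}^2}{\gamma^2}\Bigr)
 +\frac12\prod_{t=1}^T\Bigl(1-\frac{x_{it}^2}{\gamma^2}\Bigr)-1\right\}^{-1}.
\end{equation}
With several regressors, the expression in braces becomes the minimal energy of
the set of departures under a polynomial kernel. The formula covers fixed and
growing $T$. It has order \eqref{eq:RS} when $T/\gamma^2$ is bounded, so there
the rate of RS cannot be improved. The constant can be improved, and by a large
factor when units differ in the variability of their regressors. As $T/\gamma^2$
grows, $M_*/\sqrt N$ falls exponentially.

Two further results concern panels too short for shrinking departures to be seen
in a polynomially smaller group than $\sqrt N$. For $T\asymp\log N$ and fixed
departures that are moderate relative to the sixth-moment bound, we find the
exact exponent of the smallest detectable group, for any design satisfying our
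assumptions. For fixed $T$, one regressor bounded away from zero and
$\gamma\to0$, the smallest detectable group has order
$\min\{\sqrt N\gamma^{3T-2},N\gamma^{6T}\}$. It falls to $\sqrt N\gamma^{3T}$ if
each unit's errors are identically distributed and $|x_{it}|$ varies over time.

RS assume that each unit's errors are identically distributed, whereas our main
class does not. The tests are therefore valid for their class. We state with
each lower bound when it also holds there.

Several ingredients are borrowed. Mixing over randomly placed departures of
random sign is Ingster's device. Products $\prod_t(1+u_te_t)$ are the wealth
processes of testing by betting \citep{WR}. \citet{Nishiyama} proved that
two-point laws minimize R\'enyi divergences of order at most two under mean and
variance constraints. Our Lemma~\ref{lem:cert} is an explicit dual form of that
fact, and its reduction to a quadratic case follows an idea of \citet{NS}.
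Selecting units on one part of the sample and testing on another is standard;
see \citet{Li}.

Section~2 states the problem and Section~3 defines the tests. Section~4 contains
the results and compares them with those of RS. Section~5 concludes, and the
appendix contains all proofs.

\section{Preliminaries}
Consider the model
\[
 y_i=x_i\beta_i+\epsilon_i,\qquad i=1,\dots,N,
\]
where $x_i$ is a $T\times K$ matrix with rows $x_{it}'$. The regressors are
treated as nonrandom, $K$ is fixed, and $T\ge2$ may depend on $N$. Limits are
taken as $N\to\infty$. The letters $c,C$ denote positive constants that may
change from line to line.

\begin{assumption}[Errors]\label{A1}
The $\epsilon_{it}$ are mutually independent, with $\E\epsilon_{it}=0$,
$\E\epsilon_{it}^2\le1$ and $\E\epsilon_{it}^6\le\kappa$, for a fixed
$\kappa\ge15$.
\end{assumption}

\begin{assumption}[Regressors]\label{A2}
For all $i$ and $t$, $\|x_{it}\|\le C$, the eigenvalues of $x_i'x_i$ are at
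least $cT$, and the diagonal entries of $P_i=x_i(x_i'x_i)^{-1}x_i'$ are at most
$1-c$.
\end{assumption}

The known variance bound is normalized to one. We speak of the \emph{i.i.d.\
case} when, in addition, $\epsilon_{i1},\dots,\epsilon_{iT}$ share a
distribution, which may depend on $i$. All errors constructed in the lower
bounds have variances bounded away from zero, as RS require.

Fix a nonempty compact set $\Lambda\subset\mathbb R^K\setminus\{0\}$ with
$\Lambda=-\Lambda$. For an unknown $\beta$, the hypotheses are
\begin{align*}
 H_0&:\ \beta_i=\beta\ \text{ for all } i,\\
 H_1&:\ \beta_i=\beta+\lambda_i/\gamma\ \text{ for } i\in G,\qquad
        \beta_i=\beta\ \text{ for } i\notin G,
\end{align*}
where the $\lambda_i\in\Lambda$ and the set $G$ are unknown and
$M\le\#G\le2M$. The number of distinct slopes is unrestricted. Both hypotheses
include all error distributions allowed by Assumption~\ref{A1}.
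\emph{Throughout, $M\to\infty$ and $M/N\to0$.} Tests may depend on $M$, $\gamma$
and $\Lambda$.

A test $\phi$ has asymptotic level $\alpha\in(0,1/2)$ if
$\limsup\sup_{H_0}\E\phi\le\alpha$. We put $z_\alpha=\Phi^{-1}(1-\alpha)$. The
group is \emph{detectable} if
$\inf_\phi\{\sup_{H_0}\E\phi+\sup_{H_1}\E(1-\phi)\}\to0$, and
\emph{undetectable} if this quantity tends to one. Write
\[
 u_i(\lambda)=x_i\lambda/\gamma,\qquad
 a=\max_{i}\max_{\lambda\in\Lambda}\|u_i(\lambda)\|^2\asymp T/\gamma^2 ,
\]
and let $u_{it}(\lambda)$ be the entries of $u_i(\lambda)$. The \emph{benchmark}
is the case $K=1$, $|x_{it}|=1$, $\Lambda=\{-1,1\}$.

\section{Test Statistics}
Split the units into two halves. Let $\hat\beta_{(i)}$ be the pooled least
squares estimator from the half that does not contain $i$, and put
$\hat e_i=y_i-x_i\hat\beta_{(i)}$. Computing its bias and variance gives,
uniformly over $H_1$,
\begin{equation}\label{eq:ols}
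 \max_i\|\hat\beta_{(i)}-\beta\|=O_p\Bigl(\frac1{\sqrt{NT}}+\frac M{N\gamma}\Bigr).
\end{equation}
Under $H_0$ the second term is absent.

\subsection{The product test}
For $v\in\mathbb R^T$ and a set of periods $S$, write $v_S=\prod_{t\in S}v_t$.
Define
\[
 k(v,e)=\frac12\prod_t(1+v_te_t)+\frac12\prod_t(1-v_te_t)-1
       =\sum_{\#S=2,4,\dots}v_Se_S .
\]
The energy of unit $i$ and the critical group size are
\begin{equation}\label{eq:energy}
 \cE_i=\min_\pi\iint k\bigl(u_i(\lambda),u_i(\tilde\lambda)\bigr)\,
        d\pi(\lambda)\,d\pi(\tilde\lambda),\qquad
 M_*=\Bigl(\sum_{i=1}^N\cE_i^{-1}\Bigr)^{1/2},
\end{equation}
where $\pi$ ranges over probability measures on $\Lambda$. A minimizer $\pi_i$
exists by compactness. Since $k$ is even in each argument, we take $\pi_i$
symmetric. For $K=1$ and $\Lambda=\{-1,1\}$, \eqref{eq:energy} is
\eqref{eq:intro}. Put
\[
 f_i(e)=\int k\bigl(u_i(\lambda),e\bigr)\,d\pi_i(\lambda),\qquad
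 \hat Z_i=f_i(\hat e_i)/\cE_i .
\]
The product test rejects if
\[
 \sum_i\hat Z_i>z_\alpha\max\Bigl\{\Bigl(\sum_i\hat Z_i^2\Bigr)^{1/2},\
 \frac{M_*}{\log N}\Bigr\}.
\]
For $K=1$, the terms of $f_i$ with $\#S=2$ are proportional to
$\sum_{s<t}x_{is}x_{it}\hat e_{is}\hat e_{it}$, the contribution of unit $i$ to
the BRS score. The product test adds all higher even terms and reweights the
units. If $\beta$ were known, each $\hat Z_i$ would have mean zero outside $G$
and mean at least one in $G$.

\subsection{The screening test}
For $u\in\mathbb R$ and $r\in[1,2]$, let $\theta=\operatorname{arsinh}(u/2)$ and
\[
 A_r(u)=\frac{\cosh((2r-1)\theta)}{\cosh\theta}.
\]
The critical group size for this test is
\begin{equation}\label{eq:dagger}
 M_\dagger=\max_{\emptyset\ne I\subseteq\{1,\dots,N\}}\ \min_{i\in I}M_i(\#I),
 \qquad
 M_i(n)=\max_{\lambda\in\Lambda,\ 1\le r\le2}
 n^{1-1/r}\prod_tA_r\bigl(u_{it}(\lambda)\bigr)^{-1/r}.
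\end{equation}
Let $n_i$ be the largest integer $n\le N$ with $M_i(n)\le M_\dagger$. It exists
because $M_i(1)=1$.

With $\ell_\pm=e^{\pm2\theta}$ and $\xi=(y+e^{-\theta})/(2\cosh\theta)$, define
a quadratic polynomial in $y$ by
\begin{equation}\label{eq:g}
\begin{split}
 g_{r,u}(y)&=\frac{\xi\ell_+^r+(1-\xi)\ell_-^r-B\,\xi(1-\xi)}{A_r(u)},\\
 B&=\frac{\sinh(2(r+1)\theta)-\frac{r+1}{r-1}\sinh(2(r-1)\theta)}{\sinh2\theta}.
\end{split}
\end{equation}
The singularities of $B$ at $r=1$ and $\theta=0$ are removable, so the
coefficients of $g_{r,u}$ are smooth in $(r,u)$. For a small constant
$\delta>0$, put $w_{r,u}(y)=(1-\delta)g_{r,u}(y)+\delta(1+y^2)/2$.

For each unit, set aside two disjoint blocks of $K$ periods whose regressor
matrices have uniformly bounded inverses. Let $U_i$ be the inner product of the
two coefficient vectors obtained by regressing $\hat e_{it}$ on $x_{it}$ within
these blocks. With $\mathcal T_i$ the remaining periods, let
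\[
 W_i=\max_{\lambda\in\Lambda,\ 1\le r\le2}\ \prod_{t\in\mathcal T_i}
 w_{r,u_{it}(\lambda)}(\hat e_{it}),\qquad
 \omega_i=\min\{W_i/n_i,1\}^{1/2}.
\]
The screening test rejects for large $\sum_i\omega_iU_i$.

\subsection{The exceedance tests}
Let $K=1$ and $|x_{it}|\ge c$. Choose an even Lipschitz function
$\chi:\mathbb R\to[0,1]$ whose support is compact and excludes zero, and which
equals one within a fixed distance of every value $x_{it}\lambda$,
$\lambda\in\Lambda$. With $v_{it}=\gamma\hat e_{it}$, define
\begin{gather*}
 D_i^{(1)}=\prod_t\chi(v_{it}),\qquad
 D_i^{(2)}=\frac{v_{i1}v_{i2}}{x_{i1}x_{i2}}\prod_{t\ge2}\chi(v_{it}),\qquad
 D_i^{(3)}=\frac{v_{i1}^2-v_{i2}^2}{x_{i1}^2-x_{i2}^2}\prod_t\chi(v_{it}).
\end{gather*}
The $j$th exceedance test rejects for large $\sum_iD_i^{(j)}$. The third is used
only when its denominator is bounded away from zero.

\section{Asymptotic Minimax Power Analysis}
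We begin with doubly local alternatives, $\gamma\to\infty$. A normal limit
requires that no small set of units dominate the statistic. We assume that, for
some $q\in(2,3]$ and $\eta>0$,
\begin{equation}\label{eq:lyap}
 N\rho^{\,q}=O(N^{-\eta}),\qquad\text{where}\quad
 \rho=\frac{\min(1,a)\,e^{(q-1)a/2}}{M_*\min_i\cE_i}.
\end{equation}
The appendix shows that \eqref{eq:lyap} holds for every design satisfying
Assumption~\ref{A2} if $a\le\frac1{10}\log N$. In particular it holds whenever
$T$ is fixed. In the benchmark it holds whenever $M_*\ge N^{1/4+c}$.

\begin{theorem}\label{T1}
Suppose Assumptions~\ref{A1} and~\ref{A2} and condition \eqref{eq:lyap} hold,
$\gamma\to\infty$, and $M/M_*\to h\in(0,\infty)$.
\begin{description}
\item[(a) Attainment.] The product test has asymptotic level $\alpha$, and
 $\liminf\inf_{H_1}\E\phi\ge\Phi(h-z_\alpha)$.
\item[(b) Lower bound.] Every test of asymptotic level $\alpha$ satisfies
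 $\limsup\inf_{H_1}\E\phi\le\Phi(h-z_\alpha)$.
\item[(c) The i.i.d.\ case.] Part (b) remains true when both hypotheses are
 restricted to the i.i.d.\ case if either (i) $T\to\infty$ and
 $T/\gamma^4\to0$, or (ii) the design is the benchmark and $\gamma^2$ is an
 integer.
\end{description}
\end{theorem}

The example behind (c)(ii) is simple. Under the null, each error is $1/\gamma$
times a sum of $\gamma^2$ independent random signs. In a deviating unit, one
sign in each period is replaced by $\lambda_ix_{it}$. The slope moves by
$\lambda_i/\gamma$, the errors are still i.i.d., and the likelihood ratio is
exactly $\prod_t(1+\lambda_ix_{it}y_{it}/\gamma)$.

By Lemma~\ref{lem:energy}, $M_*\asymp\sqrt N/a$ when $a$ is bounded. This is
\eqref{eq:RS}, which is thus the minimax rate in that range. When $a\to\infty$,
the same lemma gives $M_*\le C\sqrt Ne^{-ca}$.

\subsection{On the noncentrality parameter}
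Let $K=1$, $\Lambda=\{-1,1\}$, $x_{it}^2=\sigma_{i,x}^2$ and $T\to\infty$.
Suppose first that $a\to0$. Write $b=\lim MT/(\sqrt{2N}\gamma^2)$ and
$\mu_j=\lim N^{-1}\sum_i\sigma_{i,x}^{j}$. Then \eqref{eq:intro} gives
$h=b/\sqrt{\mu_{-4}}$.

Now take unit error variances. Suppose a positive fraction of the units have the
smallest regressor variance $\underline\sigma^2$, and place the group among
them. The formulas in Section~4.1 of RS give the mean shifts
\[
 \underbrace{b\,\underline\sigma^4/\sqrt{\mu_4}}_{\text{BRS}}\ \le\
 \underbrace{b\,\underline\sigma^2}_{\text{PY and SC}}\ \le\
 \underbrace{b/\sqrt{\mu_{-4}}}_{\text{Theorem \ref{T1}}},
\]
where the BRS entry is the square root of the $\chi^2$ noncentrality. If one
percent of the units have regressor variance $1$ and the rest have variance
$10$, the three values are about $0.10\,b$, $b$ and $7.1\,b$. RS show that BRS
has the largest noncentrality of their tests when the group is representative.
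When the group may lie anywhere, its guaranteed noncentrality is the smallest.

In the benchmark with $a\to a_0\in(0,\infty)$, the three tests have squared mean
shift $(M^2/N)\,a_0^2/2$. Theorem~\ref{T1} gives $(M^2/N)(\cosh a_0-1)$, so they
capture only the first term of a series.

With Gaussian errors, the variance of a unit's likelihood ratio in the benchmark
is $\cosh a-1$, the constant of the Gaussian theory \citep{IS}. As
$a\to\infty$, our $\cE_i$ is asymptotic to $\frac12(1+\gamma^{-2})^T$, so
\[
 \log\frac{M_*}{\sqrt{N/(\cosh a-1)}}=\frac{T}{4\gamma^4}\,(1+o(1))+o(1).
\]
For $M=N^m$ with $1/4<m<1/2$, the critical $a$ has order $\log N$. The Gaussian
constant is then correct if and only if $T/\log^2N\to\infty$.

\subsection{Panels with $T$ of order $\log N$}
In shorter panels the Gaussian answer fails even in the exponent.

\begin{theorem}\label{T2}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, $\gamma$ is fixed, $T\to\infty$
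and $T=O(\log N)$.
\begin{description}
\item[(a) Attainment.] If $M\ge N^\eta M_\dagger$ for some $\eta>0$, the group is
 detectable by the screening test.
\item[(b) Lower bound.] Suppose $1+3u^2+u^4\le\kappa$ for every
 $u=u_{it}(\lambda)$. If $M=o(M_\dagger)$, the group is undetectable. This also
 holds in the i.i.d.\ case if $K=1$ and each unit's regressor is constant over
 time.
\end{description}
\end{theorem}

The condition in (b) always holds if $|u_{it}(\lambda)|\le3/2$, and it holds for
any fixed departures if $\kappa$ is large enough. In the benchmark with
$T/\log N\to\tau>0$, we have $M_\dagger=N^{m+o(1)}$, where
\begin{equation}\label{eq:curve}
 m=\max_{1\le r\le2}\left\{1-\frac1r-\frac\tau r
 \log\frac{\cosh((2r-1)\theta)}{\cosh\theta}\right\},\qquad
 2\sinh\theta=\frac1\gamma .
\end{equation}
The maximand is concave in $1/r$. Differentiating at the endpoints gives
\[
\begin{aligned}
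 m&=\tfrac12-\tfrac\tau2\log(1+\gamma^{-2})
   &&\text{if }\ \tau\{4\theta\tanh3\theta-\log(1+\gamma^{-2})\}\le1,\\
 m&=0 &&\text{if and only if }\ 2\tau\theta\tanh\theta\ge1 .
\end{aligned}
\]
Replacing the logarithm in \eqref{eq:curve} by $r(r-1)/(2\gamma^2)$ gives the
boundary of Ingster, Donoho and Jin. For $r>1$,
\[
 \log A_r(1/\gamma)=\int_\theta^{(2r-1)\theta}\tanh s\,ds
 <2r(r-1)\theta^2<\frac{r(r-1)}{2\gamma^2}.
\]
Hence $m$ is strictly larger than the Gaussian exponent whenever $m>0$. For
example, when $\gamma=1$, detecting groups of every polynomial size takes about
$2.32\log N$ periods, against $2\log N$ under Gaussian errors.

\subsection{Panels with fixed $T$}
For fixed $T$ and $\gamma\to\infty$, Theorem~\ref{T1} gives
$M_*\asymp\sqrt N\gamma^2$. The next result gives the boundary for growing
departures, where groups much smaller than $\sqrt N$ become visible.

\begin{theorem}\label{T3}
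Suppose Assumptions~\ref{A1} and~\ref{A2} hold, $T\ge2$ is fixed, $K=1$,
$|x_{it}|\ge c$ and $\gamma\to0$. The group is detectable if
$M/M_\circ\to\infty$ and undetectable if $M/M_\circ\to0$, where
\begin{description}
\item[(a)] $M_\circ=\min\{\sqrt N\gamma^{3T-2},\ N\gamma^{6T}\}$ for the full
 class of Assumption~\ref{A1};
\item[(b)] $M_\circ=\sqrt N\gamma^{3T}$ in the i.i.d.\ case, provided
 $|x_{i1}^2-x_{i2}^2|\ge c$ for all $i$.
\end{description}
\end{theorem}

A unit with the common slope imitates a deviating one when all its $T$ errors
are large. With six moments, of order $N\gamma^{6T}$ units can do so. In (b),
exchanging two periods calibrates this count, and only its standard deviation
matters. In (a), a test must either exceed the whole count or spend one period
on calibration.

\section{Conclusions}
Under Assumptions~\ref{A1} and~\ref{A2}, the rate of RS is minimax for doubly
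local alternatives with $T/\gamma^2$ bounded, and Theorem~\ref{T1} gives the
best constant. Outside that range the smallest detectable group obeys different
formulas, and in short panels it can be larger than Gaussian theory predicts.

Our tests use the variance bound and the scale of the departures, and the model
has no individual effects. The exact power in the i.i.d.\ case remains open for
short panels with general designs, where a test can also exploit the equality of
the error distributions over time.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}
Upper bounds are proved along arbitrary sequences in $H_0$ or $H_1$, which gives
uniformity. A sum over units is handled one half at a time, conditionally on the
other half. The terms are then independent and $\hat\beta_{(i)}$ is fixed.
``Conditional'' always has this meaning. We write $\|\cdot\|_m$ for the $L^m$
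norm. We use the inequality of \citet{vBE}: for independent centered $X_i$ and
$1\le m\le2$, $\E|\sum X_i|^m\le2\sum\E|X_i|^m$.

\begin{lemma}\label{lem:energy}
Let $\gamma\to\infty$ and $m_i(z)=\E f_i(\epsilon_i+z)$. For large $N$:
\begin{enumerate}
\item[(i)] $\max\{ca^2,\ ce^{ca}-1\}\le\cE_i\le\cosh a-1$.
\item[(ii)] $m_i(0)=0$ and $\E f_i(\epsilon_i)^2\le\cE_i$, with equality for
 unit variances.
\item[(iii)] $m_i(u_i(\lambda))\ge\cE_i$ for every $\lambda\in\Lambda$.
\item[(iv)] $|m_i(z+d)-m_i(z)|\le\sqrt a\|d\|\sinh(\sqrt a\|z\|+\sqrt a\|d\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$ and put $c_S=\int u(\lambda)_S\,d\pi$. Then
$f(e)=\sum_Sc_Se_S$ and $\cE=\sum_Sc_S^2$, with sums over nonempty $S$ of even
size. The variables $\epsilon_S$ are centered and orthogonal, with variances at
most one. This gives (ii). Independence also gives $m(z)=f(z)$.

Move mass $s$ from $\pi$ proportionally to the point $\lambda$. The derivative
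of the energy at $s=0$ is $2\{f(u(\lambda))-\cE\}$. It is nonnegative because
$\pi$ is a minimizer, which proves (iii).

Let $A=\sum_t|u_tz_t|\le\sqrt a\|z\|$ and $D=\sum_t|u_td_t|\le\sqrt a\|d\|$.
Expanding the products shows that
$\sum_{\#S=j}|u_S|\,|(z+d)_S-z_S|\le\{(A+D)^j-A^j\}/j!$. Summing over even $j$
gives $\cosh(A+D)-\cosh A\le D\sinh(A+D)$, which is (iv). The case $z=0$,
$d=u(\tilde\lambda)$ gives the upper bound in (i).

For the first lower bound, let $Q=\int uu'\,d\pi$ and let $\Delta$ be its
diagonal part. Since $Q=PQP$, Frobenius norms satisfy
$\|\Delta\|^2=\operatorname{tr}(QP\Delta P)\le\|Q\|\,\|P\Delta P\|$. Also
\[
 \|P\Delta P\|^2=\sum_{s,t}P_{st}^2\Delta_{ss}\Delta_{tt}
 \le\sum_sP_{ss}\Delta_{ss}^2\le(1-c)\|\Delta\|^2 .
\]
Thus $\|\Delta\|^2\le(1-c)\|Q\|^2$. As $Q$ has rank at most $K$,
\[
 \cE\ge\sum_{s<t}Q_{st}^2\ge c\|Q\|^2\ge c(\operatorname{tr}Q)^2/K\ge ca^2 .
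\]
For the second, partition $\Lambda$ into a fixed number $J$ of cells so small
that $u(\lambda)'u(\tilde\lambda)\ge ca$ within each cell. Because
$\max_t|u_t|\to0$, both products in $k$ are positive, and the first is at least
$e^{ca}$ within a cell. Two independent draws from $\pi$ fall in the same cell
with probability at least $1/J$. Hence $\cE\ge e^{ca}/(2J)-1$.
\end{proof}

\noindent\textbf{Condition \eqref{eq:lyap}.}
If $a$ is bounded, then $\cE_i\asymp a^2$, $M_*\asymp\sqrt N/a$ and
$\rho\asymp N^{-1/2}$, so the condition holds for every $q\in(2,3]$. If $a\ge1$,
then $M_*\ge\sqrt Ne^{-a/2}$ and $\cE_i\ge c$. With $q=3$ this gives
$N\rho^3\le CN^{-1/2}e^{9a/2}$, which suffices for $a\le\frac1{10}\log N$.

In the benchmark with $a\to\infty$, we have $\cE_i=e^{a+o(a)}=N/M_*^2$ and
$N\rho^q=(e^{qa}/N)^{(q-2)/2}e^{o(a)}$. If $M_*\ge N^{1/4+c}$, take $q$ close
to $2$.

Conversely, $M_*\min_i\cE_i\le(N\min_i\cE_i)^{1/2}\le\sqrt Ne^{a/2}$ for every
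design. So \eqref{eq:lyap} implies $a=O(\log N)$.

\begin{lemma}\label{lem:mom}
Let $\gamma\to\infty$, $2<q\le3$, $\lambda\in\Lambda$ and
$\|d\|\le\min(1,a^{-1/2})$. For large $N$,
\begin{align}
 \|f_i(\epsilon_i)\|_q&\le C\min(1,a)\,e^{(q-1)a/2+Ca/\gamma},\label{m1}\\
 \|f_i(\epsilon_i+u_i(\lambda)+d)\|_{q-1}&\le C\min(1,a)\,e^{qa/2+Ca/\gamma},
 \label{m2}\\
 \|f_i(\epsilon_i+d)-f_i(\epsilon_i)\|_2&\le C\min(1,a)\,e^{(q-1)a/2}\|d\|.
 \label{m3}
\end{align}
\end{lemma}

\begin{proof}
By Minkowski's inequality, bounds on the products in $k$ carry over to $f$.

Suppose $a\le1$. For $z\in\mathbb C^T$ with $\|z\|\le2$ and $\zeta\in\mathbb C$
with $|\zeta|\le a^{-1/2}$,
\[
 \E|1+\zeta u_t(\epsilon_t+z_t)|^4\le1+4|\zeta u_tz_t|+C|\zeta u_t|^2 .
\]
Multiplying over $t$ gives $\|f(\zeta(\epsilon+z))\|_4\le C$. This $L^4$-valued
polynomial in $\zeta$ has a double zero at the origin. The Schwarz lemma gives
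$\|f(\epsilon+z)\|_4\le Ca$, which proves \eqref{m1} and \eqref{m2}.

Suppose $a>1$. For real $v$ and $1\le m\le3$,
$|1+v|^m\le1+mv+\frac12m(m-1)v^2+C|v|^3$. Apply this with
$v=u_t(\epsilon_t+z_t)$, where $z=0$ or $z=u(\lambda)+d$. Since
$|u_t|\le C/\gamma$, $|z_t|\le2$ and $\|z\|^2\le4a$,
\[
 \Bigl\|\prod_t\{1+u_t(\epsilon_t+z_t)\}\Bigr\|_m
 \le\exp\{\sqrt a\|z\|+(m-1)a/2+Ca/\gamma\}.
\]
As $\sqrt a\|u(\lambda)+d\|\le a+1$, this proves \eqref{m1} and \eqref{m2}. For
complex $z$ with $\|z\|\le1$, we also have
$\E|1+u_t(\epsilon_t+z_t)|^2\le\exp(2|u_tz_t|+u_t^2)$. Hence
$\|f(\epsilon+z)\|_2\le2e^{\sqrt a+a/2}\le Ce^{(q-1)a/2}$.

In both cases, \eqref{m3} follows from the Schwarz lemma applied to
$\zeta\mapsto f(\epsilon+\zeta d/\|d\|)-f(\epsilon)$ on the unit disc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
Passing to subsequences, assume that either $a\le1$ throughout, in which case we
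take $q=3$, or $a>1$ throughout. Under $H_0$ put $G=\emptyset$. Write
$\underline\cE=\min_i\cE_i$. We have
\begin{equation}\label{facts}
 e^{Ca/\gamma}=N^{o(1)},\qquad N\rho^2\le CN^{1/3},\qquad
 aM_*\le C\sqrt N,\qquad M_*^2\le N/\underline\cE .
\end{equation}
Let $d_i=x_i(\beta-\hat\beta_{(i)})$ and $d=\max_i\|d_i\|$. By \eqref{eq:ols},
\begin{equation}\label{dsize}
 d^2=O_p(N^{-1}+M^2a/N^2)=O_p(N^{-1}+MN^{-3/2}),
\end{equation}
with the terms in $M$ absent under $H_0$. So Lemma~\ref{lem:mom} applies with
probability tending to one.

\emph{Units outside $G$.} Put $Z_i=f_i(\epsilon_i)/\cE_i$. By
Lemma~\ref{lem:energy}(iv), the absolute conditional means of
$(\hat Z_i-Z_i)/M_*$ sum to at most $Cad^2M_*\le C\sqrt Nd^2$. This is
$O_p(N^{-1/2})$ under $H_0$ and $o_p(1)$ under $H_1$. By \eqref{m3}, their
conditional second moments sum to at most $CN\rho^2d^2=O_p(N^{-1/6})$.

Replacing $\hat Z_i$ by $Z_i$ therefore changes both the sum and the root sum of
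squares by $o_p(M_*)$. Under $H_0$ the change is $O_p(M_*N^{-1/12})$.

Let $s_N^2=\sum_{i\notin G}\E Z_i^2/M_*^2$, which is at most one by
Lemma~\ref{lem:energy}(ii). By \eqref{m1} and \eqref{eq:lyap},
\begin{equation}\label{lyapsum}
 \sum_i\E|Z_i/M_*|^q\le N^{-\eta+o(1)} .
\end{equation}
The von Bahr--Esseen inequality with exponent $q/2$ gives
$\sum_{i\notin G}Z_i^2/M_*^2=s_N^2+O_p(N^{-c})$.

\emph{Level.} Under $H_0$, the critical value is
$z_\alpha M_*\bar s_N(1+o_p(1))$, where $\bar s_N=\max(s_N,1/\log N)$. By
\eqref{lyapsum} and Lyapunov's theorem, every subsequential limit of
$\sum_i\hat Z_i/(M_*\bar s_N)$ is centered normal with variance in $[0,1]$. The
asymptotic level is therefore $\alpha$.

\emph{Units in $G$.} By \eqref{m2}, the conditional absolute moments of order
$q-1$ of $\hat Z_i/M_*$ sum to at most
\[
 CM\left\{\frac{\min(1,a)e^{qa/2+Ca/\gamma}}{M_*\underline\cE}\right\}^{q-1}.
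\]
If $a\le1$, this is $O(M/N)$. If $a>1$, use
$M\le CN/(M_*\underline\cE)$ from \eqref{facts} to bound it by
$N^{1+o(1)}\rho^q$. In both cases it tends to zero. Since $q-1\le2$, it follows
that $\sum_{i\in G}\hat Z_i^2=o_p(M_*^2)$. By the von Bahr--Esseen inequality,
$\sum_{i\in G}\hat Z_i$ is within $o_p(M_*)$ of the sum of its conditional
means.

By Lemma~\ref{lem:energy}(iii) and (iv), each conditional mean is at least
$1-R$, where $R=\sqrt a\,d\sinh(a+\sqrt a\,d)/\underline\cE$. If $a\le1$, then
$R\le C(d/\sqrt a+d^2/a)=o_p(1)$, by \eqref{dsize} and $a\asymp\sqrt N/M$. If
$a>1$, then $d=O_p(N^{-1/2})$ and $e^a/\underline\cE\le N\rho^2\le CN^{1/3}$, so
again $R=o_p(1)$. Hence $\sum_{i\in G}\hat Z_i/M_*\ge h-o_p(1)$.

\emph{Power.} Take a subsequence with $s_N\to s\in[0,1]$. Then
$\sum_{i\notin G}\hat Z_i/M_*$ tends in law to $\mathrm N(0,s^2)$, and the
critical value divided by $M_*$ tends to $z_\alpha s$. If $s=0$, the power tends
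to one. Otherwise its lower limit is at least
$\Phi(h/s-z_\alpha)\ge\Phi(h-z_\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(b) and (c)]
Take $\beta=0$, fix $h'\in(h,2h)$, and put $p_i=h'/(M_*\cE_i)$. Then
$\max_ip_i\to0$, because it is $O(M/N)$ if $a\le1$ and $O(\rho)$ otherwise.
Place unit $i$ in $G$ with probability $p_i$ and draw $\lambda_i$ from $\pi_i$,
all independently. Since $\sum_ip_i=h'M_*\to\infty$, we have $M\le\#G\le2M$ with
probability tending to one.

Under the null, and for $i\notin G$, let the $y_{it}$ be independent fair signs.
For $i\in G$, let $y_{it}=\pm1$ independently with probabilities
$\{1\pm u_{it}(\lambda_i)\}/2$. The errors $y_{it}-u_{it}(\lambda_i)$ satisfy
Assumption~\ref{A1} for large $N$. By the symmetry of $\pi_i$, the likelihood
ratio of the mixture to the null is
\[
 \prod_i(1+X_i),\qquad X_i=p_if_i(y_i).
\]
Under the null the $X_i$ are independent and centered, $\sum_i\E X_i^2=h'^2$,
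and $\sum_i\E|X_i|^q\to0$ by \eqref{lyapsum}. Thus $\max_i|X_i|\to0$ and
$\sum_iX_i^2\to h'^2$ in probability, and the log likelihood ratio tends in law
to $\mathrm N(-h'^2/2,h'^2)$. The Neyman--Pearson lemma and Le Cam's third lemma
bound the average power by $\Phi(h'-z_\alpha)+o(1)$. Letting $h'\downarrow h$
proves (b).

For (c)(ii), let $n=\gamma^2$ and let $S_n$ be a sum of $n$ fair signs. Use
errors distributed as $S_n/\gamma$ outside $G$ and as $S_{n-1}/\gamma$ in $G$.
Their sixth moments are at most $15$. For $\zeta=\pm1$, the law of
$S_{n-1}+\zeta$ is the law of $S_n$ given that its last sign is $\zeta$. Its
density with respect to the law of $S_n$ is therefore $1+\zeta S_n/n$. With
$\zeta=\lambda_ix_{it}$, this equals $1+u_{it}(\lambda_i)y_{it}$, and the
argument above applies unchanged.

For (c)(i), use standard normal errors. Then $f_i(y)$ is replaced by
\[
 \tilde f_i(y)=\int\cosh(u_i(\lambda)'y)\,e^{-\|u_i(\lambda)\|^2/2}\,d\pi_i-1 .
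\]
This satisfies \eqref{m1}, by Taylor expansion if $a\le1$, and because
$\|e^{u'y-\|u\|^2/2}\|_q=e^{(q-1)\|u\|^2/2}$ otherwise. Its variance is
$\tilde\cE_i=\iint\cosh(u_i(\lambda)'u_i(\tilde\lambda))\,d\pi_i\,d\pi_i-1$.
Since $e^{\pm u'\tilde u}=\{1+O(T/\gamma^4)\}\prod_t(1\pm u_t\tilde u_t)$,
\[
 |\tilde\cE_i-\cE_i|\le C(T/\gamma^4)(1+\cE_i)\le C(T^{-1}+T/\gamma^4)\,\cE_i ,
\]
where we used $T/\gamma^4\le Ca^2/T\le C\cE_i/T$. So
$\sum_i\E X_i^2\to h'^2$, and the argument applies again.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $r\in[1,2]$ and $\nu=1-1/r$. Then $g_{r,u}\ge0$. If
$\operatorname{Var}Y\le1$, then
\[
 \E Y=0\ \Rightarrow\ \E g_{r,u}(Y)\le1,\qquad\quad
 \E Y=u\ \Rightarrow\ \E g_{r,u}(Y)^\nu\ge A_r(u)^{1/r},
\]
with the convention $0^0=1$.
\end{lemma}

\begin{proof}
If $u=0$, then $g_{r,u}=1$. The last inequality is trivial at $r=1$, and the
other claims at $r=1,2$ follow by continuity. So let $u\ne0$ and $1<r<2$.

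The first-order Taylor remainders of $\ell^r/r$ at $\ell_\pm$ are
$R_\pm(\ell)=\ell^r/r-\ell\,\ell_\pm^{r-1}+\nu\ell_\pm^r$. For $\ell>0$ and a
constant $c_r>0$,
\[
 R_\pm(\ell)=c_r\int_0^\infty\varphi_\pm^2\,v^r\,dv,\qquad
 \varphi_\pm=\frac{\ell-\ell_\pm}{(\ell_\pm+v)\sqrt{\ell+v}} .
\]
Indeed, $\varphi_\pm^2$ is the corresponding remainder of $1/(\ell+v)$, and
$\int_0^\infty2v^r(\ell+v)^{-3}dv$ is a positive multiple of $\ell^{r-2}$.

The key point is that
$(\varphi_+-\varphi_-)^2=(\ell+v)\{(\ell_++v)^{-1}-(\ell_-+v)^{-1}\}^2$ is
affine in $\ell$. Hence
\[
 c_r\int_0^\infty(\varphi_+-\varphi_-)^2v^r\,dv=\nu B+D\ell
\]
for some $B,D\ge0$. Setting $\ell=\ell_\pm$ gives
$\nu B+D\ell_\pm=R_\mp(\ell_\pm)$. Solving these two equations shows that $B$ is
the constant in \eqref{eq:g}.

For every real $\xi$,
\[
 \xi\varphi_+^2+(1-\xi)\varphi_-^2-\xi(1-\xi)(\varphi_+-\varphi_-)^2
 =\{\xi\varphi_++(1-\xi)\varphi_-\}^2\ge0 .
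\]
Integrate against $c_rv^r\,dv$. With $\Gamma=A_r(u)g_{r,u}(y)$, the result is
\[
 \ell^r/r+\nu\Gamma\ge\ell\psi\quad\text{for all }\ell>0,\qquad
 \psi=\xi\ell_+^{r-1}+(1-\xi)\ell_-^{r-1}+D\xi(1-\xi).
\]
Letting $\ell\to0$ gives $\Gamma\ge0$. Dividing by $\ell$ and letting
$\ell\to\Gamma^{1/r}$ gives $\Gamma^\nu\ge\psi$.

Finally, $\xi(1-\xi)=(1+uY-Y^2)/(4\cosh^2\theta)$ has nonnegative mean when
$\E Y$ is $0$ or $u$. In the first case $\E\xi=e^{-\theta}/(2\cosh\theta)$, so
$\E\Gamma\le A_r(u)$. In the second $\E\xi=e^{\theta}/(2\cosh\theta)$, so
$\E\Gamma^\nu\ge\E\psi\ge A_r(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
By the Cauchy--Binet formula and Assumption~\ref{A2}, some $K$ rows of $x_i$
have determinant at least $c$ in absolute value. For large $T$ the same is true
after these rows are removed. So the two blocks exist.

Conditionally, $U_i$ is independent of $\omega_i$ and has mean
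$\|\beta_i-\hat\beta_{(i)}\|^2$. By \eqref{eq:ols}, we may assume that
$\|\hat\beta_{(i)}-\beta\|$ is bounded by a deterministic sequence tending to
zero. The conditional second moment of $U_i$ is then bounded.

Choose $\delta$ so that $(1-\delta)^T\ge N^{-\eta/4}$. Constants below may
depend on $\delta$. Since $g_{r,u}\ge0$, we have $w_{r,u}(y)\asymp1+y^2$. Thus
$\log w_{r,u}(y)$ is Lipschitz in $(r,u,y)$, for bounded $u$ and all real $y$.
Let $W_i^0$ be $W_i$ computed from $e_i=y_i-x_i\beta$. Then
$W_i=e^{o(T)}W_i^0=N^{o(1)}W_i^0$ uniformly.

\emph{Units outside $G$.} Up to a constant factor, the maximum in $W_i^0$ is
attained on a $1/T$-net of $\Lambda\times[1,2]$. Lemma~\ref{lem:cert} then gives
$\E W_i^0\le CT^{K+1}$.

If $j$ units had $n_i<j$, each would have $M_i(j)>M_\dagger$, contradicting
\eqref{eq:dagger}. So the $j$th smallest $n_i$ is at least $j$, and
$\sum_i1/n_i\le1+\log N$. The conditional variances of $\omega_iU_i$,
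$i\notin G$, therefore sum to at most $N^{o(1)}$. Their conditional means are
nonnegative. Under $H_0$ they sum to at most
$N\max_i\|\hat\beta_{(i)}-\beta\|^2=O_p(1)$.

\emph{Units in $G$.} Fix $i\in G$ and put
\[
 X_r=\sum_{t\in\mathcal T_i}\log w_{r,u_{it}(\lambda_i)}(e_{it})-\log n_i .
\]
Let $\E_r$ denote expectation after tilting the law of $e_i$ by $e^{\nu X_r}$,
where $\nu=1-1/r$. The tilted law is a product law. Since $w\asymp1+y^2$ and
$\nu\le1/2$, the tilted variance of $X_r$ is at most $CT$. By dominated
convergence, $\mu(r)=\E_rX_r$ is continuous in $r$.

Take $r=2$ if $\mu(2)\le0$. Failing that, take $r=1$ if $\mu(1)\ge0$. Otherwise
take $r$ with $\mu(r)=0$. In each case $\frac12\min\{\mu(r),0\}=\nu\mu(r)$. By
Jensen's inequality,
\begin{align*}
 \E e^{\frac12\min(X_r,0)}
 &=\E e^{\nu X_r}\cdot\E_re^{\frac12\min(X_r,0)-\nu X_r}\\
 &\ge\E e^{\nu X_r}\cdot e^{-\frac12\E_r|X_r-\mu(r)|}
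 \ \ge\ \E e^{\nu X_r}\cdot e^{-C\sqrt T}.
\end{align*}
Only $2K$ periods were set aside, so Lemma~\ref{lem:cert} gives
\[
 \E e^{\nu X_r}\ge c(1-\delta)^Tn_i^{-\nu}\prod_tA_r(u_{it}(\lambda_i))^{1/r}
 \ge\frac{cN^{-\eta/4}}{M_i(n_i)}\ge\frac{cN^{-\eta/4}}{M_\dagger}.
\]
Let $\Sigma$ be the sum over $G$ of the conditional means of $\omega_i$. Since
$W_i^0\ge n_ie^{X_r}$, we obtain $\Sigma\ge N^{\eta/2}$ for large $N$. The
conditional means of $\omega_iU_i$, $i\in G$, sum to at least $c\Sigma$. Because
$\omega_i\le1$, their conditional variances sum to at most $C\Sigma$. By
Chebyshev's inequality, the test that rejects when
$\sum_i\omega_iU_i>N^{\eta/4}$ has both error probabilities tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
Let $P_u$ give probabilities $e^{-\theta}/(2\cosh\theta)$ and
$e^{\theta}/(2\cosh\theta)$ to the points $e^\theta$ and $-e^{-\theta}$. Let
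$Q_u$ exchange the two probabilities. Their means are $0$ and $u$. Both have
variance one and sixth central moment $\cosh5\theta/\cosh\theta=1+3u^2+u^4$.
Moreover $\int(dQ_u/dP_u)^r\,dP_u=A_r(u)$.

Let $I$ attain \eqref{eq:dagger}, put $n=\#I$, and let $(\lambda_i,r_i)$ attain
$M_i(n)$. Take $\beta=0$ and give the units outside $I$ fair signs as errors.
For $i\in I$, draw $y_{it}$ from $P_{u_{it}(\lambda_i)}$ under the null. Under
the alternative, each $i\in I$ enters $G$ independently with probability
$p=3M/(2n)$, and then $y_{it}$ is drawn from $Q_{u_{it}(\lambda_i)}$. Here
$p\to0$, since $M_\dagger\le\sqrt n$, and $M\le\#G\le2M$ with probability
tending to one.

The likelihood ratio of unit $i$ is $1+p(L_i-1)$, where $L_i$ is the product of
the ratios $dQ/dP$. For $v\ge-1$ and $r\in[1,2]$, we have
$(\sqrt{1+v}-1)^2\le\min(v^2,|v|)\le|v|^r$. The squared Hellinger distance for
unit $i$ is thus at most
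\[
 p^{r_i}\E|L_i-1|^{r_i}\le2p^{r_i}\prod_tA_{r_i}(u_{it}(\lambda_i))
 =\frac2n\Bigl(\frac{pn}{M_i(n)}\Bigr)^{r_i}\le\frac{3M}{nM_\dagger}
\]
for large $N$. The sum over $I$ tends to zero, so the group is undetectable. If
$x_{it}$ is constant in $t$, the errors are i.i.d.\ within each unit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}, upper bounds]
Let $d=\gamma\max_i|\hat\beta_{(i)}-\beta|=O_p(\gamma N^{-1/2}+M/N)$. For
$i\in G$, $v_{it}-x_{it}\lambda_i$ tends to zero in conditional mean square.
Each $D_i^{(j)}$ then has conditional mean at least a constant $c_0>0$ and
bounded conditional variance. So $\sum_{i\in G}D_i^{(j)}\ge c_0M/2$ with
probability tending to one. We reject above $c_0M/4$, and it suffices to show
that the sum outside $G$ is $o_p(M)$.

For $i\notin G$ and small $d$, $\chi(v_{it})\ne0$ requires
$|\epsilon_{it}|\ge c/\gamma$. This has probability at most $C\gamma^6$. Hence
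\[
 \sum_{i\notin G}D_i^{(1)}=O_p(N\gamma^{6T}).
\]
The factor $v_{i1}$ in $D_i^{(2)}$ is conditionally independent of the others.
So $D_i^{(2)}$ has conditional mean $O(d\gamma^{6T-6})$ and conditional second
moment $O((\gamma^2+d^2)\gamma^{6T-6})$. Thus
\[
 \sum_{i\notin G}D_i^{(2)}=O_p(\sqrt N\gamma^{3T-2})+o_p(M).
\]
Using the test with the smaller bound proves detectability in (a).

In the i.i.d.\ case, $D_i^{(3)}$ computed from $\gamma\epsilon_i$ changes sign
when periods $1$ and $2$ are exchanged. It therefore has mean zero, and its
variance is $O(\gamma^{6T})$. Using the residuals changes it by at most
$Cd\,\mathbf 1\{\min_t|\epsilon_{it}|\ge c/\gamma\}$. Hence
$\sum_{i\notin G}D_i^{(3)}=O_p(\sqrt N\gamma^{3T})+o_p(M)$, which proves
detectability in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}, lower bounds]
Take $\beta=0$, fix $\lambda\in\Lambda$ and a unit $i$, and write
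$u_t=u_{it}(\lambda)$. Let $F_0$ be uniform on $\{\pm2^{-1/2}\}$, and let $Q_t$
and $Q_t^-$ be its shifts by $u_t$ and $-u_t$. Put
\[
 F=(1-c_1\gamma^6)F_0+\frac{c_1\gamma^6}{2T}\sum_t(Q_t+Q_t^-).
\]
For small $c_1$, $F$ has mean zero, variance $\frac12+o(1)$ and sixth moment at
most one. Also $dQ_t/dF\le C\gamma^{-6}$, so
$\|dQ_t/dF\|_{L^2(F)}\le C\gamma^{-3}$.

Under the alternative, each unit deviates independently with probability
$p=3M/(2N)$. It has i.i.d.\ errors $F_0$ if it deviates and $F$ otherwise. Again
$M\le\#G\le2M$ with probability tending to one. The law of $y_i$ is
$\mathbb P_1=(1-p)F^{\otimes T}+p\bigotimes_tQ_t$. It suffices to find a mixture
$\mathbb P_0$ of null laws with $\chi^2(\mathbb P_1,\mathbb P_0)=o(1/N)$
uniformly in $i$.

For (b), take $\mathbb P_0=F^{\otimes T}$. Then
$\chi^2\le Cp^2\gamma^{-6T}=o(1/N)$.

For (a), define the signed measures $R_t(dy)=F(dy)+2u_t\,y\,F_0(dy)$ and
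$V_t=Q_t-R_t$. The measure $V_t$ has zero mass and zero mean, and
\[
 |dR_t/dF|\le C/\gamma,\qquad |dV_t/dF|\le C\gamma^{-6}.
\]
For small $c_2$, the measures $F\pm c_2\gamma^6V_t$ have densities in
$[\frac12,\frac32]$ with respect to $F$. They are therefore error laws allowed
by Assumption~\ref{A1}.

Put $\vartheta=p/(c_2\gamma^6)^T$, which tends to zero because
$M=o(N\gamma^{6T})$. Draw signs $\zeta\in\{\pm1\}^T$ with probabilities
$2^{-T}(1+\vartheta\prod_t\zeta_t)$, and give $\epsilon_{it}$ the law
$F+\zeta_tc_2\gamma^6V_t$. The resulting null mixture is
\[
 \mathbb P_0=F^{\otimes T}+p\bigotimes_tV_t\ \ge\ 2^{-T}F^{\otimes T},
\]
and
\[
 \mathbb P_1-\mathbb P_0
 =p\Bigl\{\bigotimes_tQ_t-\bigotimes_t(Q_t-R_t)-F^{\otimes T}\Bigr\}.
\]
After expansion, every term in braces other than $F^{\otimes T}$ contains a
factor $R_t$. Each term thus has a density with $L^2(F^{\otimes T})$ norm at
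most $C\gamma^{-1-3(T-1)}$. Hence
$\chi^2(\mathbb P_1,\mathbb P_0)\le Cp^2\gamma^{-(6T-4)}$, which is $o(1/N)$
because $M=o(\sqrt N\gamma^{3T-2})$.
\end{proof}

\end{document}
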